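\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\T}{\ensuremath{\mathcal{T}}\xspace}
\newcommand{\Tc}{\ensuremath{\mathcal{T}^\circ}\xspace}
\newcommand{\A}{\ensuremath{\mathcal{A}}\xspace}
\newcommand{\Ont}{\ensuremath{\mathcal{O}}\xspace}
\newcommand{\D}{\ensuremath{\mathcal{D}}\xspace}
\newcommand{\Hs}{\ensuremath{\mathcal{H}}\xspace}
\newcommand{\I}{\ensuremath{\mathcal{I}}\xspace}
\newcommand{\J}{\ensuremath{\mathcal{J}}\xspace}
\newcommand{\M}{\ensuremath{\mathcal{M}}\xspace}
\newcommand{\U}{\ensuremath{\mathcal{U}}\xspace}
\newcommand{\Gn}{\ensuremath{\mathcal{G}_n}\xspace}
\newcommand{\Aut}{\mathcal{N}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\pair}[2]{\ensuremath{\langle #1,#2\rangle}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\Start}{\mathit{Start}}
\newcommand{\amo}[2]{{\leq}\,1\,#1.#2}
\newcommand{\hsriq}{Horn-\ensuremath{\mathcal{SRIQ}}\xspace}
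\newcommand{\hsroiq}{Horn-\ensuremath{\mathcal{SROIQ}}\xspace}
\newcommand{\TwoExp}{\textsc{2ExpTime}\xspace}
\newcommand{\coNTwoExp}{\textsc{coN2ExpTime}\xspace}

\begin{document}

\title{Deciding Finite Materializability for Query Answering over \hsriq and \hsroiq Ontologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Acyclicity notions are sufficient conditions for a Horn ontology to have a finite universal model, on which conjunctive queries can be evaluated directly. We show that the property they approximate is itself decidable for \hsriq, taken with regular role chains, inverse roles and at-most-one restrictions on simple roles, and without Self or role disjointness. Deciding whether a TBox has a finite universal model with every consistent ABox is \TwoExp-complete. If nominals are added, the problem is \coNTwoExp-complete. For a given ABox it is \TwoExp-complete in both logics. For a fixed TBox, a finite universal model with linearly many elements can be computed in polynomial time whenever one exists.
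\end{abstract}

\section{Introduction}

A direct way to answer conjunctive queries (CQs) over a Horn Description Logic (DL) ontology is to materialize it: one computes a finite set of facts, once, and evaluates every query on that set. The usual tool is the chase, which may run forever. Many \emph{acyclicity notions} have been designed to exclude this. They include model-faithful acyclicity \cite{mfa}, the restricted chase acyclicity of Carral, Feier and Hitzler for \hsriq \cite{rca}, and later conditions for rules with disjunction or equality \cite{rmfa,emfa}. When a TBox fails such a test, one does not learn whether the test was too weak, the chase was wasteful, or no finite materialization exists.

In this paper we decide whether one exists. Call an ontology \emph{finitely materializable} (FM) if it is unsatisfiable or some finite set of facts gives the right answer to every CQ. Call a TBox FM if it is so with every ABox. Every acyclicity notion, for any variant of the chase, defines a subclass of the FM TBoxes. We work with the axioms of \cite{rca}, to which we refer as \hsriq, and with their extension by nominals, \hsroiq. Role chains are regular, and Self, role disjointness, the universal role and negative assertions are absent. Our results are as follows.
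\begin{enumerate}
\item Deciding whether a TBox is FM is \TwoExp-complete for \hsriq and \coNTwoExp-complete for \hsroiq (Theorems~\ref{thm:tbox}, \ref{thm:sriq} and~\ref{thm:sroiq}).
\item Deciding whether an ontology is FM is \TwoExp-complete in both logics, and takes polynomial time if the TBox is fixed (Theorems~\ref{thm:ontology} and~\ref{thm:sriq}).
\item One algorithm materializes every satisfiable FM ontology. For a fixed TBox it runs in polynomial time and produces linearly many elements (Theorem~\ref{thm:ontology}). It succeeds even on FM ontologies for which no order of the restricted chase terminates.
\end{enumerate}

For existential rules, the corresponding rule sets are the finite expansion sets \cite{fes}, those on which the core chase always terminates \cite{dnr}. Membership is undecidable, both for a given database \cite{dnr} and for all databases \cite{go}, and it can remain undecidable in classes with decidable query entailment \cite{lm}. The closest positive result is due to Hernich \cite{hernich}, who decides whether a given database has a finite universal model under guarded rules and non-conflicting keys, in polynomial time for fixed rules. Lecl\`ere et al.\ \cite{lmtu} decide core chase termination on all databases for linear rules, and Arenas et al.\ \cite{abcr} use tree automata for a related problem in OWL~2~QL. Termination of the restricted chase, a stronger property, is decidable for single-head guarded or sticky rules \cite{gmp} and for linear rules \cite{glmo}. These results do not cover role chains, nor at-most restrictions that interact freely with existential axioms. To our knowledge, decidability was not known for \hsriq, even for a given ABox.

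There are two main difficulties. Role chains allow an existential axiom to be satisfied by an element that is arbitrarily far away in the forest built by the chase. Moreover, with nominals and at-most restrictions an ABox cannot be unraveled into a forest, since the copies are merged again. We handle the first by a fixpoint computation on the roots of the forest. For the second, we show that a TBox which is not FM has a counterexample whose graph, after all merges, has boundedly many independent cycles.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:fm} characterizes finite materializability. Section~\ref{sec:model} constructs the universal model that we analyze. Sections~\ref{sec:ontology} and~\ref{sec:tbox} give the algorithms for ontologies and for TBoxes, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}
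\label{sec:prelim}

\subsubsection{Description Logics}
A \emph{role} is a role name $R$ or its inverse $R^-$. We identify $R^-(x,y)$ with $R(y,x)$. The concept names include $\top$ and $\bot$. A \emph{\hsroiq TBox} is a finite set of axioms of the forms
\begin{gather*}
A_1\sqcap\dots\sqcap A_n\sqsubseteq B,\qquad A\sqsubseteq\forall R.B,\qquad A\sqsubseteq\amo{R}{B},\qquad A\sqsubseteq\exists R.B,\\
S\sqsubseteq R,\qquad S\circ V\sqsubseteq R,\qquad \mathit{nom}(A),
\end{gather*}
where $A_{(i)},B$ are concept names and $R,S,V$ are roles. The last axiom says that $A$ has exactly one instance; we then call $A$ a \emph{nominal}. A \emph{\hsriq TBox} has no nominals. As in \cite{sroiq}, the role inclusions must be regular, and roles in at-most axioms must be \emph{simple}: no right-hand side of a chain axiom, nor its inverse, is a subrole of them.

An \emph{ABox} is a finite non-empty set of facts $A(a)$ and $R(a,b)$ over individuals, and an \emph{ontology} is a pair $\Ont=\pair{\T}{\A}$. The semantics is the standard one, without the unique name assumption. We view interpretations as sets of facts. An element is \emph{named} if it interprets an individual of \A. Homomorphisms between models of \Ont must preserve these individuals. A model is \emph{universal} if it has a homomorphism into every model. A \emph{query} is an existentially closed conjunction of concept and role atoms over variables and individuals of \A. A universal model satisfies exactly the entailed queries.

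We assume that \A uses only symbols of \T, since other assertions can be added to a universal model afterwards. We also assume that \A asserts an instance of each nominal, using a fresh individual if necessary.

\subsubsection{Role Automata}
For an interpretation \I, let $\I^*$ be its least extension that satisfies the role inclusions of \T. If \I satisfies the axioms $S\sqsubseteq R$, then \I and $\I^*$ agree on simple roles. We use regularity only through the following result \cite{sroiq}. For each role $R$ one can compute, in exponential time, a finite automaton $\Aut_R$ over the alphabet of roles such that, for every \I, we have $R(x,y)\in\I^*$ if and only if $\Aut_R$ accepts the label of a path from $x$ to $y$ in \I. We take $\Aut_R$ to have one initial state and no $\varepsilon$-transitions. It does not accept the empty word.

We eliminate chains in the usual way \cite{kaz08}. The TBox \Tc results from \T by dropping the chain axioms and doing the following for each axiom $A\sqsubseteq\forall R.B$. Take a fresh copy of $\Aut_R$ and a fresh \emph{auxiliary} concept name $X_q$ for each state $q$. Add $A\sqsubseteq X_q$ if $q$ is initial, $X_q\sqsubseteq B$ if $q$ is accepting, and $X_p\sqsubseteq\forall S.X_q$ for each transition $(p,S,q)$. Auxiliary names do not occur in ABoxes or queries, and are ignored in models of \T.

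Let $\I^+$ result from \I by interpreting each $X_q$ as the set of ends of paths that start in $A$ and take the automaton from its initial state to $q$. The following are immediate.
\begin{itemize}
\item If \I is a model of \T, then $\I^+$ is a model of \Tc.
\item If \I is a model of \Tc, then $\I^*$ is a model of \T, and $\I^+$ is a model of \Tc with $\I^+\subseteq\I$.
\end{itemize}

For each existential axiom $\alpha=A\sqsubseteq\exists R.B$ we also fix a separate copy $\Aut_\alpha$ of $\Aut_R$. Throughout, $m\geq2$ bounds the size of \Tc, its numbers of concept names and of roles, and the total size of the $\Aut_\alpha$. It is at most exponential in the size of \T. We write $\exp(m)$ for any bound $2^{m^c}$ where $c$ is an absolute constant.

\section{Finite Materializability}
\label{sec:fm}

\begin{definition}
A \emph{materialization} of an ontology \Ont is a finite set of facts, over the individuals and further constants, that satisfies exactly the queries entailed by \Ont. An ontology is \emph{FM} if it is unsatisfiable or has a materialization. A TBox \T is \emph{FM} if \pair{\T}{\A} is FM for every ABox \A.
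\end{definition}

An axiom $A\sqsubseteq\exists R.B$ \emph{applies} to the instances $x$ of $A$, and a \emph{witness} for it at $x$ is an element $y$ with $R(x,y)$ and $B(y)$. A set $F$ of elements of an interpretation is \emph{self-sufficient} if every existential axiom that applies to a member of $F$ has a witness for that member in $F$. Unions of self-sufficient sets are self-sufficient.

\begin{lemma}
\label{lem:char}
Let \I be a universal model of \Ont. The following are equivalent:
\begin{enumerate}
\item \Ont has a materialization.
\item \I has an endomorphism with finite image.
\item Every named element of \I lies in a finite self-sufficient set.
\item \Ont has a finite universal model.
\end{enumerate}
\end{lemma}
\begin{proof}
$(1\Rightarrow2)$ A materialization \M, read as a query, is entailed, so it maps into \I. Choose one name for each named element of \I. Every finite part of \I is then an entailed query and maps into \M. Since \M is finite, compactness gives a map from all of \I into \M. The composition fixes the named elements and has finite image.

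$(2\Rightarrow3)$ Some power $g$ of the endomorphism is idempotent. If $x$ is in the image of $g$ and $y$ is a witness at $x$, then $g(y)$ is a witness at $g(x)=x$. So the image is self-sufficient.

$(3\Rightarrow4)$ Restrict \I to a finite self-sufficient set containing all named elements. The result is a model, and it maps into \I.

$(4\Rightarrow1)$ List the facts of the model over its unnamed elements and the individuals. \qed
\end{proof}

Hence termination of any chase that computes universal models implies FM. The converse fails for the restricted chase, whatever the order of rule applications.

\begin{example}
Let $\T=\{A\sqsubseteq\exists R.A,\ A\sqsubseteq\forall R^-.B,\ B\sqsubseteq\exists S.A,\ S^-\sqsubseteq S,\ S\sqsubseteq R\}$, and chase $\{A(a)\}$. The element $a$ can only obtain an $S$-edge after it has an $R$-successor. So the first axiom must create one. The same holds for the new element, and the chase never stops.

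Nevertheless \T is FM. It entails $A\sqsubseteq B$. In a universal model, choose for each named instance of $B$ an $S$-successor $c$ in $A$, and an $S$-successor $c'$ of $c$ in $A$. The elements $c$ and $c'$ are witnesses for each other, so the named and the chosen elements form a self-sufficient set.
\end{example}

\section{A Forest-Shaped Universal Model}
\label{sec:model}

To test the third condition of Lemma~\ref{lem:char}, we need a universal model with a finite description whose correctness can be checked locally. The calculus below adapts consequence-based reasoning for Horn-$\mathcal{SHIQ}$ \cite{eiter,kaz09} and the treatment of nominals in \cite{combined,ors10,ors11}. We include the proofs because later sections depend on its exact form.

A \emph{type} is a set of concept names of \Tc, and an \emph{instance} of a type is an element that belongs to all of them. A \emph{link} is a triple $(\tau,\rho,\sigma)$ of two types and a set $\rho$ of roles. Its instances are the pairs $(x,y)$ of instances of $\tau$ and $\sigma$ that are connected by all roles in $\rho$. Its \emph{inverse} is $(\sigma,\rho^-,\tau)$. Links are compared componentwise. In a set of facts, $\tp(x)$ is the set of all concept names of $x$.

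We derive three kinds of statements. An \emph{implication} $u\Rightarrow v$, between two types or two links, says that every instance of $u$ is an instance of $v$. A \emph{requirement} $\tau\leadsto(\rho,\sigma)$ says that every instance of $\tau$ is connected by all roles in $\rho$ to some instance of $\sigma$. Finally, a type is declared \emph{singular} to say that it has at most one instance.

A type or link $w$ \emph{respects} $u\Rightarrow v$ if $u\subseteq w$ implies $v\subseteq w$. A type is \emph{closed} if it respects the derived implications. A link is \emph{closed} if its two types are closed and both it and its inverse respect the derived implications. We write $\cl(w)$ for the least closed type or link containing $w$.

\begin{definition}
For a set \Hs of types, the \emph{statements derived from \Hs} form the least set closed under the following rules, where axioms range over \Tc.
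\begin{description}
\item[(R1)] Derive $\emptyset\Rightarrow\{\top\}$. Derive $\{A_1,\dots,A_n\}\Rightarrow\{B\}$ for $A_1\sqcap\dots\sqcap A_n\sqsubseteq B$, $(\{A\},\{R\},\emptyset)\Rightarrow(\emptyset,\emptyset,\{B\})$ for $A\sqsubseteq\forall R.B$, and $(\emptyset,\{S\},\emptyset)\Rightarrow(\emptyset,\{R\},\emptyset)$ for $S\sqsubseteq R$.
\item[(R2)] If $A\sqsubseteq\exists R.B$, $A\in\tau$ and $(\tau',\rho,\sigma)\subseteq\cl(\tau,\{R\},\{B\})$, derive $\tau\Rightarrow\tau'$ and $\tau\leadsto(\rho,\sigma)$.
\item[(R3)] If $A\sqsubseteq\amo{R}{B}$ and $\tau\leadsto(\rho,\sigma)$ with $A\in\tau$, $R\in\rho$ and $B\in\sigma$, derive $(\tau,\{R\},\{B\})\Rightarrow(\tau,\rho,\sigma)$.
\item[(R4)] If $A$ is a nominal, $\{A\}$ is singular. Supersets of singular types are singular.
\item[(R5)] If $A\sqsubseteq\amo{R}{B}$ and $\tau\leadsto(\rho,\sigma)$ with $B\in\tau$, $R^-\in\rho$, $A\in\sigma$ and $\sigma$ singular, then $\tau$ is singular.
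\item[(R6)] If $\sigma$ is singular and $\sigma\subseteq\eta\in\Hs$, derive $\sigma\Rightarrow\eta$.
\item[(R7)] If $\eta\in\Hs$, $\eta\leadsto(\rho,\sigma)$ and $\sigma$ is singular, derive $\sigma\leadsto(\rho^-,\eta)$.
\end{description}
\end{definition}

These statements can be computed in time $\exp(m)$, and they grow with \Hs. An \emph{\Hs-model} is a model of \Tc in which every type in \Hs has an instance. By inspection of the rules, the calculus is \emph{sound}: all derived statements hold in every \Hs-model.

Let $\tau$ be closed and $\alpha=A\sqsubseteq\exists R.B$ with $A\in\tau$. By (R2), $\cl(\tau,\{R\},\{B\})$ has the form $(\tau,\rho,\sigma)$, and $\tau\leadsto(\rho,\sigma)$. We call this the \emph{successor link} of $\tau$ for $\alpha$, and $\sigma$ a \emph{successor} of $\tau$.

Now let \D be a finite set of facts over the symbols of \Tc. Its elements are called \emph{nodes}. Two nodes $b,c$, possibly equal, are \emph{neighbors} if the set $\rho$ of roles from $b$ to $c$ is non-empty, and their link is $(\tp(b),\rho,\tp(c))$. A type is \emph{reachable} if it is obtained from the type of a node by taking successors zero or more times.

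\begin{definition}
The pair $(\Hs,\D)$ is a \emph{frame} if the following hold for the statements derived from \Hs.
\begin{description}
\item[(F1)] Every type in \Hs is singular and has an instance in \D. Every nominal has an instance in \D.
\item[(F2)] Types of nodes and links of neighbors are closed, and \D satisfies the at-most axioms.
\item[(F3)] No two nodes have the same singular type.
\item[(F4)] No reachable type contains $\bot$, and all singular reachable types are in \Hs.
\end{description}
Nodes of singular type are \emph{hubs}. The frame \emph{represents} an ABox \A if the individuals are interpreted as nodes in such a way that \D satisfies \A and has a homomorphism, preserving individuals, into every model of \pair{\Tc}{\A}.
\end{definition}

A frame has at most $2^m$ hubs. Without nominals it has none, and $\Hs=\emptyset$. We will use the following observation.
\begin{quote}
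$(*)$ If two reachable types $\tau_1,\tau_2$ contain a common singular type, then they are equal, and they are the type of exactly one node.
\end{quote}
Indeed, both are in \Hs by (F4), so each contains the other by (R6). By (F1), $\tau_1\subseteq\tp(b)$ for some node $b$, and the same argument gives $\tau_1=\tp(b)$. Uniqueness is (F3).

\begin{definition}
The \emph{unfolding} \U of a frame is obtained from \D by processing every element $x$ once, as follows. An existential axiom is \emph{pending} at $x$ if it applies to $x$ and is not witnessed in \D (if $x$ is a node) or by the link to the parent of $x$ (otherwise). For each distinct successor link $(\tp(x),\rho,\sigma)$ of an axiom pending at $x$, connect $x$ by the roles in $\rho$
\begin{itemize}
\item to the hub of type $\sigma$, if $\sigma$ is singular (a \emph{back link}), and
\item to a fresh child of type $\sigma$, otherwise.
\end{itemize}
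The fresh elements are \emph{anonymous}. The \emph{depth} of an element is its number of proper ancestors. The \emph{cell} of a node $b$ consists of $b$, its descendants and the hubs, with their types and the links added when $b$ and its descendants were processed.
\end{definition}

Given \Hs and the hubs, the cell of $b$ is determined by $\tp(b)$ and the axioms pending at $b$. The children and back links of an anonymous element are determined by the link from its parent. Every element of singular type is a hub.

\begin{lemma}
\label{lem:unfold}
Let \U be the unfolding of a frame $(\Hs,\D)$.
\begin{enumerate}
\item \U is an \Hs-model.
\item Any map that sends a node $b$ and the hubs to instances of their types in an \Hs-model extends to a homomorphism on the cell of $b$.
\item If the frame represents \A, then $\U^*$ is a universal model of \pair{\T}{\A}.
\end{enumerate}
\end{lemma}
\begin{proof}
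(1) All types in \U are closed and omit $\bot$, and every role fact belongs to a closed link between the types of its ends. So the axioms mentioned in (R1) hold. Existential axioms hold by construction, and nominal axioms by (F1) and $(*)$.

Consider $A\sqsubseteq\amo{R}{B}$ and an element $x$ of type $\tau\ni A$. Among the links from which \U was built and their inverses, call one from $x$ to $y$ \emph{relevant} if it contains $R$ and $B\in\tp(y)$. We show that all relevant links have the same end.

Suppose that one of them is the inverse of a back link $(\tp(y),\rho,\tau)$. Then $\tp(y)$ is singular by (R5), hence in \Hs, and $\tau\leadsto(\rho^-,\tp(y))$ by (R7). By (R3), the end of every relevant link has a type containing $\tp(y)$. By $(*)$ it is $y$.

Otherwise, each relevant link is either \emph{given}, meaning that it is in \D or leads to the parent, or is the successor link of an axiom pending at $x$. All given relevant links have the same end, by (F2) or because the parent is unique. If a successor link of a pending axiom is relevant, then by (R3) it is contained in every relevant link. In that case no given link is relevant, because the axiom is pending, and any two relevant successor links coincide.

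(2) Extend the map from parents to children, using soundness of the requirements. For a back link to a hub of type $\sigma$, the requirement provides an instance of $\sigma$. This is the image of the hub, because $\sigma$ is singular.

(3) $\U^*$ is a model by (1). If \I is any model of \pair{\T}{\A}, then \D maps into $\I^+$, which is therefore an \Hs-model. By (2) the map extends to \U. It is a homomorphism from $\U^*$ to \I, since \I satisfies the role inclusions. \qed
\end{proof}

\begin{lemma}
\label{lem:frame}
In time $|\A|^{O(1)}\exp(m)$ one can either detect that \pair{\T}{\A} is unsatisfiable, or compute a frame representing \A. This frame has at most $2|\A|+2^m$ nodes, and each node is named or a hub.
\end{lemma}
\begin{proof}
Start with $\D=\A$ and $\Hs=\emptyset$, and apply the following exhaustively.
\begin{description}
\item[(S1)] Add a missing fact from the closure of the type of a node or of the link of two neighbors.
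\item[(S2)] Merge two distinct nodes whose equality is demanded by an at-most axiom at a common neighbor.
\item[(S3)] Merge two nodes that have the same singular type.
\item[(S4)] If nothing else applies and a singular reachable type $\sigma$ is not in \Hs, add it to \Hs and add a fresh node of type $\sigma$.
\end{description}
By soundness, every model of \pair{\Tc}{\A} remains an \Hs-model into which \D maps. Step (S4) occurs at most $2^m$ times, merges remove nodes, and (S1) adds facts. This gives the bounds. If $\bot$ occurs in a reachable type at the end, there is no model. Otherwise (F1)--(F4) hold. \qed
\end{proof}

\section{The Materialization Algorithm}
\label{sec:ontology}

Fix a frame with unfolding \U. In this section we determine which nodes lie in a finite self-sufficient set of $\U^*$.

We first state a tool for finding finite trees whose vertices carry ranks. It serves the purpose of the annotations for two-way tree automata \cite{vardi}, and its proof is the usual orbit argument for automata over ordered data \cite{bkl}. Let $\Lambda$ be a finite set and $k$ a number. A \emph{state} is an element of $\Lambda$ together with a tuple of at most $k$ rationals. A \emph{production} is a state together with a list of at most $k$ states. Given a set $\Pi$ of productions, a state is \emph{productive} if it labels the root of a finite tree in which each vertex and its children form a production in $\Pi$.

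\begin{lemma}
\label{lem:orbits}
Let $C\subseteq\Rat$ with $|C|,|\Lambda|\leq\exp(m)$, and let $k$ be polynomial in $m$. Suppose that $\Pi$ is decidable in time $\exp(m)$ and invariant under the order automorphisms of $\Rat$ that fix $C$ pointwise. Then productivity is decidable in time $\exp(m)$, and each productive state has a tree of height at most $\exp(m)$.
\end{lemma}
\begin{proof}
The orbit of a tuple is determined by how its entries compare with each other and with $C$. So there are $\exp(m)$ orbits of states and of productions. The states that have a tree of height at most $i$ form a union of orbits. This set is computed from the one for $i-1$ by testing one production from each orbit. The sequence increases, so it is stable after $\exp(m)$ rounds. \qed
\end{proof}

A \emph{position} on an element $x$ of \U is a pair $(x,q)$, where $q$ is a state of some $\Aut_\alpha$. It is a \emph{node position} if $x$ is a node. There is a \emph{move} from $(x,q)$ to $(y,q')$ if $S(x,y)\in\U$ for some transition $(q,S,q')$. A \emph{walk} is a finite, possibly empty, sequence of consecutive moves. For $\alpha=A\sqsubseteq\exists R.B$ and $q$ in $\Aut_\alpha$, the position $(x,q)$ is a \emph{demand} of $x$ if $q$ is initial and $A\in\tp(x)$. It is \emph{final} if $q$ is accepting and $B\in\tp(x)$. Thus $F$ is self-sufficient in $\U^*$ if and only if each demand of each member of $F$ has a walk to a final position on $F$. These walks may leave $F$.

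A \emph{hop} is a non-empty walk with no node position except possibly the first and the last. Every hop is a single move along a fact of \D or lies within one cell.

\begin{definition}
Let $Y$ be a set of node positions. A finite set $F$ of anonymous elements of one cell is \emph{$Y$-sufficient} if each demand of each member of $F$ has a hop to $Y$ or to a final position on $F$. An anonymous element is \emph{$Y$-good} if it lies in a $Y$-sufficient set. A node is \emph{$Y$-good} if all its demands are in $Y$.
\end{definition}

\begin{lemma}
\label{lem:cell}
Let $b$ be a node, let $Y,Z$ be sets of node positions, and let $p$ be a position on $b$ or on a hub. One can decide in time $\exp(m)$ whether a hop in the cell of $b$ leads from $p$ to $Z$ or to a final position on a $Y$-good anonymous element. The answer depends only on the cell, on $p$, and on the parts of $Y$ and $Z$ on $b$ and the hubs.

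There is a bound $d\leq\exp(m)$, computable from \T, such that in the positive case the hop, the $Y$-sufficient set if one is needed, and the hops for that set can be chosen within depth $d$.
\end{lemma}
\begin{proof}
Single moves between $b$ and hubs are checked directly. Any other solution exists if and only if there are a finite subtree below $b$, a set $F$ of its anonymous elements, and partial maps $r,r'$ from its anonymous positions to $\Rat$ such that:
\begin{enumerate}
\item $r$ is defined on all demands of members of $F$;
\item each position in the domain of $r$ is final and on $F$, or has a move to $Y$, or has a move to a position with a smaller $r$-value;
\item the same holds for $r'$, with $Z$ in place of $Y$;
\item $p$ has a move into the domain of $r'$.
\end{enumerate}
Given a solution, rank each position on the chosen hops by the least number of moves that remain on one of them. Conversely, following decreasing values produces the hops, because the subtree is finite.

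The conditions at an element involve only that element, its parent, its at most $m$ children and the hubs. Let its state record the link from its parent, whether the parent is $b$, its membership in $F$, the values of $r$ and $r'$ on it and on its parent, and a bit stating that condition 4 is met in its subtree. A production selects some of its children and checks the conditions, the bit, and the agreement of shared values. Add a start state for $b$, and apply Lemma~\ref{lem:orbits} with $C=\emptyset$. \qed
\end{proof}

Let $\Phi(Y)$ be the set of node positions that have a walk to a final position on a $Y$-good element. The operator $\Phi$ is monotone. Let $Y_0$ be the set of all node positions, let $Y_{i+1}=\Phi(Y_i)$, and let $Y_\infty$ be the limit of this decreasing sequence. It is the greatest fixpoint of $\Phi$.

By splitting walks into hops, we see that $\Phi(Y)$ is the least set $Z$ that contains the final positions on $Y$-good nodes, every position with a move into $Z$ along a fact of \D, and every position that passes the test of Lemma~\ref{lem:cell} for $Y$ and $Z$ in some cell. So $Y_\infty$ can be computed in time $|\D|^{O(1)}\exp(m)$.

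\begin{lemma}
\label{lem:fixpoint}
A node lies in a finite self-sufficient set of $\U^*$ if and only if it is $Y_\infty$-good. All such nodes lie in a single finite self-sufficient set which, together with walks for all its demands, stays within depth $d$.
\end{lemma}
\begin{proof}
Let $F$ be finite and self-sufficient, and let $Y$ be the set of node positions that have a walk to a final position on $F$. The nodes in $F$ are $Y$-good. The anonymous members of $F$ in any one cell form a $Y$-sufficient set: cut the walk for each demand at its first node position, if it has one. So all members of $F$ are $Y$-good. Hence $Y\subseteq\Phi(Y)$, which gives $Y\subseteq Y_\infty$.

Conversely, let $p\in Y_\infty=\Phi(Y_\infty)$. By induction on the computation of $\Phi(Y_\infty)$ and Lemma~\ref{lem:cell}, $p$ has a walk within depth $d$ to a final position. That position is on a $Y_\infty$-good node, or on a $Y_\infty$-sufficient set $F_p$ which, with its hops, stays within depth $d$. Let $F$ consist of all $Y_\infty$-good nodes and all the sets $F_p$. It is finite. Each demand of a member of $F$ lies in $Y_\infty$, or has a hop to $Y_\infty$ or to a final position on $F$. From $Y_\infty$, the chosen walks continue to a final position on $F$. \qed
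\end{proof}

The \emph{materialization algorithm} is now easy to state. Compute the frame of Lemma~\ref{lem:frame}, unfold it up to depth $d$, and close the result under the role inclusions. Then, as long as some element violates an existential axiom, delete it with its facts.

\begin{theorem}
\label{thm:ontology}
Whether a \hsroiq ontology \pair{\T}{\A} is FM can be decided in time $|\A|^{O(1)}\exp(m)$. If it is satisfiable and FM, the materialization algorithm returns a universal model with at most $|\A|\cdot2^{\exp(m)}$ elements. For fixed \T, both tasks take polynomial time.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:frame}. If it returns a frame, then by Lemmas~\ref{lem:char}, \ref{lem:unfold} and~\ref{lem:fixpoint} the ontology is FM if and only if all named nodes are $Y_\infty$-good.

In that case, no member of the set from Lemma~\ref{lem:fixpoint} is ever deleted, so the result satisfies \A. It satisfies the existential axioms and role inclusions by construction. It satisfies the other axioms because it is contained in $\U^*$, its elements have the same types as there, and the instances of nominals are named. It is universal because it maps into $\U^*$. Finally, each node has at most $m^{d+1}$ descendants within depth $d$. \qed
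\end{proof}

\section{Finite Materializability of TBoxes}
\label{sec:tbox}

We now quantify over all ABoxes. One might hope to test only ABoxes that assert a type for a few individuals. But auxiliary names cannot be asserted. Given $S\circ R\sqsubseteq R$ and $A\sqsubseteq\forall R.B$, one of them expresses reachability from $A$ along $S$. An ABox has to supply such a path, other axioms may force the path to be long, and its elements may serve as witnesses.

We first give a locally checkable certificate that a TBox is not FM. We then show that a certificate of a simple shape always suffices.

\begin{definition}
An \emph{obstruction} is a frame $(\Hs,\D)$ with a rank in $\Rat$ for each auxiliary fact of \D, and a rank in $\Rat\cup\{\infty\}$ for each node position, such that the following hold.
\begin{description}
\item[(O1)] Auxiliary facts on hubs have negative rank. If $X(b)$ has rank $r$, then after all auxiliary facts of rank at least $r$ are removed, $X(b)$ is recovered by closing the type of $b$ or the link of $b$ and a neighbor. The closure uses the statements derived from $\emptyset$ if $r<0$, and from \Hs otherwise.
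\item[(O2)] Let $p$ be a node position of finite rank $r$. Let $Y$ and $Z$ be the sets of node positions of rank $\geq r$ and $>r$, respectively. Then $p$ is not a final position on a $Y$-good node, and no hop leads from $p$ to $Z$ or to a final position on a $Y$-good anonymous element.
\item[(O3)] Some node has a demand of finite rank.
\end{description}
\end{definition}

\begin{lemma}
\label{lem:ranks}
The node positions of a frame can be ranked so that (O2) and (O3) hold if and only if some node is not $Y_\infty$-good.
\end{lemma}
\begin{proof}
If some node is not $Y_\infty$-good, give rank $i$ to $Y_i\setminus Y_{i+1}$ and rank $\infty$ to $Y_\infty$. Then (O3) holds. For $p$ of rank $i$, the sets in (O2) are $Y_i$ and $\Phi(Y_i)$, so (O2) follows from $p\notin\Phi(Y_i)$.

Conversely, it suffices to show that (O2) excludes finite ranks in $Y_\infty$. Otherwise let $r$ be the least such rank. Then $Y_\infty\subseteq Y$ for the set $Y$ in (O2). Among the positions of rank $r$ in $Y_\infty$, choose $p$ with a shortest walk to a final position on a $Y_\infty$-good element. By (O2) this walk is non-empty and meets a further node position. The first such position $p'$ is in $Y_\infty$ and has a shorter walk. So its rank exceeds $r$, and the hop from $p$ to $p'$ contradicts (O2). \qed
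\end{proof}

\begin{lemma}
\label{lem:sound}
If \T has an obstruction, then \T is not FM.
\end{lemma}
\begin{proof}
Let \A consist of the non-auxiliary facts of \D, with all nodes as individuals. Let \J be a model of \pair{\Tc}{\A}. By (O1), soundness and induction on ranks, \J satisfies the auxiliary facts of negative rank. So every hub is an instance of its type in \J, and \J is an \Hs-model by (F1). The induction now continues through the remaining ranks. Hence the frame represents \A. By Lemmas~\ref{lem:ranks} and~\ref{lem:fixpoint}, some named element of the universal model $\U^*$ lies in no finite self-sufficient set. Apply Lemma~\ref{lem:char}. \qed
\end{proof}

The \emph{graph} of \D has one undirected edge, possibly a loop, for each pair of neighbors. Let $\kappa=1$ if \T has no nominals and $\kappa=2^m+1$ otherwise. The next lemma is the central step.

\begin{lemma}
\label{lem:sparse}
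If \T is not FM, then it has an obstruction with a set $K$ of nodes such that:
\begin{enumerate}
\item $K$ contains all hubs and a node as in (O3);
\item $K$ has $O(m\kappa)$ nodes and $O(m^2\kappa)$ incident edges;
\item nodes outside $K$ have degree at most $2m$;
\item each component of the graph without $K$ is a tree, joined to $K$ by one edge or by two edges to distinct nodes.
\end{enumerate}
\end{lemma}
\begin{proof}
Let \pair{\T}{\A} not be FM. Let $(\Hs,\D)$ be the frame from Lemma~\ref{lem:frame} and \U its unfolding. For a node $a$, let $W_a$ consist of $a$ and the hubs, so $|W_a|\leq\kappa$.

\smallskip\noindent\emph{An ABox for each node.}
Since $\U^+$ is a model of \pair{\Tc}{\A}, there is a homomorphism from \D to $\U^+\subseteq\U$. It fixes named nodes, and by $(*)$ it fixes hubs. So it is the identity, and all auxiliary facts of \D hold in $\U^+$.

For each auxiliary fact $X_q(y)$ of $\U^+$, choose a shortest path and a run that establish it. If the path is non-empty and ends with an edge $S(x,y)$ read by a transition $(p,S,q)$, call $X_p(x)$ the \emph{predecessor} of the fact. The predecessor has a strictly shorter path. Let $P$ be the closure of the auxiliary facts on $W_a$ under predecessors. Taking predecessors as parents makes $P$ a finite forest with at most $m\kappa$ leaves.

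The ABox $\A_a$ has as individuals the members of $W_a$ and one fresh individual for each fact of $P$ on an element outside $W_a$. A fact of $P$ is \emph{located} at its element if that is in $W_a$, and at its own individual otherwise. Let $\pi$ send each individual to the underlying element of \U. For each individual $c$, the ABox asserts all non-auxiliary concept names of $\pi(c)$. For each fact with a predecessor, it asserts the chosen role $S$ from the location of the predecessor to the location of the fact.

Then $\pi$ makes $\U^*$ a model of \pair{\T}{\A_a}. Every model of \pair{\Tc}{\A_a} satisfies the facts of $P$ at their locations. So it makes each $c\in W_a$ an instance of $\tp(c)$, and it is an \Hs-model.

\smallskip\noindent\emph{Some $\A_a$ is a counterexample.}
Suppose that each \pair{\T}{\A_a} has a finite universal model $\M_a$. By Lemma~\ref{lem:unfold}(2), the cell of $a$ maps into $\M_a^+$, sending each member of $W_a$ to its interpretation. By universality, $\M_a$ maps into $\U^*$. The composition has finite image and fixes $W_a$. These maps and the identity on \D agree where they overlap. Their union preserves all non-auxiliary facts of \U, so it is an endomorphism of $\U^*$ with finite image. This contradicts Lemma~\ref{lem:char}. Fix $a$ such that \pair{\T}{\A_a} is not FM.

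\smallskip\noindent\emph{An obstruction for $\A_a$.}
Add the facts of $P$ to $\A_a$ at their locations. Keeping \Hs fixed, apply (S1) and (S2) exhaustively, and call the result $\D'$. Since \U is an \Hs-model, $\pi$ remains a homomorphism into \U, and only nodes with the same image are merged. The members of $W_a$ are the only nodes mapped into $W_a$. They are therefore never merged, and they have the same types as in \D.

We check that $(\Hs,\D')$ is a frame. (F1) and (F2) are clear. A node of singular type is mapped to a hub of \D and so is that hub, which gives (F3). By soundness, a type $\sigma$ reachable in $\D'$ has an instance $x$ in \U, so it omits $\bot$. If $\sigma$ is singular, then $\tp(x)\in\Hs$, and (R6) gives $\sigma=\tp(x)$. This proves (F4). The frame represents $\A_a$, again by soundness.

Give the facts of $P$ negative ranks that increase with the length of their paths. Give the auxiliary facts added by (S1) the ranks $1,2,\dots$ in order of addition. When facts are merged, keep the least rank. Then (O1) holds. Since \pair{\T}{\A_a} is not FM, Lemmas~\ref{lem:char}, \ref{lem:fixpoint} and~\ref{lem:ranks} provide ranks satisfying (O2) and (O3).

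\smallskip\noindent\emph{The shape of $\D'$.}
The \emph{cycle rank} of a graph is its number of edges, minus its number of nodes, plus its number of components. It equals the number of edges outside a spanning forest. Let $\A_a$ have $t$ individuals outside $W_a$. It has at most $|P|\leq t+m\kappa$ edges, and each component meets $W_a$. So its cycle rank is at most $m\kappa$. Step (S1) does not change the graph. Step (S2) merges two nodes with a common neighbor; it removes one node and at least one edge, and preserves the number of components. So $\D'$ also has cycle rank at most $m\kappa$.

All facts of $P$ located at one node of $\D'$ lie on the same element of \U, so there are at most $m$ of them. Every edge of $\D'$ comes from an edge of the forest $P$. A fact with $j$ children has degree at most $2+\max(j-1,0)$ in $P$, and the terms $\max(j-1,0)$ sum to at most $m\kappa$. Hence the amounts by which degrees in $\D'$ exceed $2m$ sum to at most $m\kappa$.

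Fix a spanning forest of $\D'$ with roots in $W_a$. Mark $W_a$, a node as in (O3), all nodes of degree above $2m$, and the ends of all edges outside the forest. Let $K$ be the closure of the marked nodes under least common ancestors. This at most doubles their number, so items 1--3 hold. A component outside $K$ is a subtree of the forest, joined to $K$ by the edge above its top node. It has at most one child in $K$, since the least common ancestor of two such children would lie in the component. This gives item 4. \qed
\end{proof}

The trees outside $K$ may be large, but we never need to construct them.

\begin{theorem}
\label{thm:tbox}
Deciding whether a TBox is FM is in \TwoExp for \hsriq and in \coNTwoExp for \hsroiq.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:sound} and~\ref{lem:sparse}, it suffices to search for an obstruction of the shape just described. The \emph{label} of a node consists of its type and the ranks of its auxiliary facts and positions. A \emph{port} describes an edge leaving $K$: it gives the node in $K$, the set of roles, and the label of the other end. A \emph{sketch} consists of \Hs, the labeled nodes of $K$, the roles between them, and a list of components. Each component is given only by one port, or by two ports at distinct nodes. Only the order of ranks and their comparison with $0$ matter, so a sketch has size polynomial in $m\kappa$.

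Require all types outside $K$ to be non-singular. Then (F1), (F3), (O3) and the condition on hubs in (O1) can be checked on $K$. The remaining conditions amount to one \emph{local test} at each node $b$. It checks (F2), (F4) and (O1) at $b$, and the following parts of (O2): the condition on final positions on $b$, the moves from $b$ along facts of \D, and the hops in the cell of $b$ that start on $b$ or on a hub.

Given \Hs and the labels of the hubs, this test depends only on the labels of $b$ and its neighbors and on the roles connecting them. In particular, these determine the axioms pending at $b$. The test takes time $\exp(m)$ by Lemma~\ref{lem:cell}, and it uses ranks only in comparisons. For $b\in K$, the sketch contains all the data needed to run it.

For each component, it remains to decide whether there is a finite labeled tree that matches its ports and passes the local test everywhere. Root it at the end of the first port. Let the state of a node record its label, the label of its parent, the roles between them, and a bit stating that the second port is attached in its subtree. The parent of the root is the node in $K$ of the first port. A production lists at most $2m$ children. If the bit is set, it either passes the bit to exactly one child, or attaches the second port at the node itself and checks the label. It then runs the local test. Lemma~\ref{lem:orbits} applies, with $C$ consisting of $0$ and the finite ranks in the sketch. Trees found for different components can be combined, since no local test involves data from two components beyond their ports.

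So a sketch can be checked in time $\exp(m)$, and \T is not FM if and only if some sketch passes. Without nominals, $\kappa=1$ and we enumerate all $\exp(m)$ sketches. With nominals, we guess one of size $\exp(m)$. \qed
\end{proof}

If all chain axioms have the form $R\circ R\sqsubseteq R$, the automata can be taken of polynomial size. The same proof then gives \textsc{ExpTime} for Horn-$\mathcal{SHIQ}$ and \textsc{coNExpTime} for Horn-$\mathcal{SHOIQ}$.

\section{Lower Bounds}
\label{sec:lower}

We use a Horn version of the doubly exponential counters and grid of Kazakov \cite{kaz08}; see also \cite{ors10}. Our setting adds two requirements. The counters must stop on every ABox, and a nondeterministic choice has to be made by the ABox. We freely use conjunctions and existential restrictions on the left of axioms, which are normalized with fresh concept names.

\subsection{Counters That Stop on Every ABox}

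Let $N=2^n$ and $L=2^N$. We define a \hsriq TBox \Gn of size polynomial in $n$. It has roles $s,h_0,h_1$. Writing $s_0=s$ and $h_{e,0}=h_e$, it contains for $i<n$ and $e\in\{0,1\}$ the axioms
\[
s_i\circ s_i\sqsubseteq s_{i+1},\qquad s_i\circ h_{e,i}\sqsubseteq h_{e,i+1},\qquad h_{e,i}\circ s_i\sqsubseteq h_{e,i+1}.
\]
So $h_{e,n}$ spans every path of length $N$ with one $h_e$-edge and otherwise $s$-edges.

A Boolean \emph{attribute} is a pair of disjoint concept names, one for each value. We use $n$ attributes for an \emph{offset} below $N$, and attributes $v_e$ (digit) and $c_e$ (carry) for $e\in\{0,1\}$. An element is \emph{full} if all its attributes have values. The remaining axioms say the following.
\begin{description}
\item[(G1)] An $s$-edge increments the offset, and an $h_e$-edge leads to offset $0$. No $s$-edge leaves offset $N-1$, and no $h_e$-edge leaves a smaller offset.
\item[(G2)] At offset $0$ we have $c_e=1$. Across an $s$-edge, the new $c_e$ is $v_e\wedge c_e$.
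\item[(G3)] Across an $h_{e,n}$-edge, the new $v_e$ is $v_e\oplus c_e$, and $v_{1-e}$ is unchanged.
\item[(G4)] An instance of $\Start$ has offset $0$. It and all elements reachable from it along $s$ have $v_0=v_1=0$.
\item[(G5)] A full element of offset below $N-1$ has an $s$-successor. A full element of offset $N-1$ with $v_e=0$ or $c_e=0$ has an $h_e$-successor.
\end{description}
The premises of (G5) are computed by conjunction axioms into \emph{helper names} that occur nowhere else.

A \emph{block} is an $s$-path of full elements with offsets $0,\dots,N-1$. Its digits $v_e$ spell a \emph{coordinate} $x_e<L$, least significant digit first. Its last element has $v_e=c_e=1$ if and only if $x_e=L-1$. If $x_e<L-1$, an $h_e$-edge to another block increments $x_e$ and preserves $x_{1-e}$. In every model, an instance of $\Start$ thus generates a homomorphic image of the \emph{block tree}. This tree has one block for each word over $\{0,1\}$ with fewer than $L$ occurrences of each letter. When closed under the role inclusions, it is itself a model of \Gn.

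\begin{lemma}
\label{lem:counter}
Let $\T'$ be a \hsroiq TBox that extends \Gn by non-existential axioms without helper names. Then $\T'$ is FM.
\end{lemma}
\begin{proof}
Take a universal model of a satisfiable ontology \pair{\T'}{\A}. Remove helper names from unnamed elements unless their defining axioms force them. The result is still a universal model. Choose a witness for each element and each existential axiom that applies to it. The elements reachable from named ones through chosen witnesses form a self-sufficient set.

If this set is infinite, K\"onig's lemma gives an infinite simple path of chosen witnesses. Some tail of it consists of unnamed elements. These are full, and each edge satisfies the corresponding premise in (G5). By (G1) the tail eventually splits into blocks. Each $h_e$-edge on it leaves a block with $x_e<L-1$, and so increases $x_0+x_1$. This cannot happen infinitely often. \qed
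\end{proof}

In particular, \Gn is FM. Every materialization of \pair{\Gn}{\{\Start(a)\}} contains a path from $a$ for each branch of the block tree, and maps into that tree. It therefore has at least $2^{L-1}$ elements. So the triply exponential dependence on \T in Theorem~\ref{thm:ontology} is unavoidable.

\subsection{Hardness without Nominals}

\begin{theorem}
\label{thm:sriq}
Deciding whether a \hsriq TBox is FM is \TwoExp-complete. So is deciding whether an ontology is FM, in \hsriq and in \hsroiq.
\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{thm:ontology} and~\ref{thm:tbox}. For hardness, we use that \TwoExp equals alternating exponential space \cite{cks}. Given such a machine and an input, choose a polynomial $n$ so that configurations are words of length $N$ with fixed border symbols, and all computations halt in fewer than $L$ steps. We assume that each configuration has two successors, numbered $0$ and $1$, with halting configurations repeating themselves. Each inner symbol of successor $e$ is a function of $e$ and three adjacent symbols of the configuration.

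Let $\T'$ extend \Gn by Horn axioms that do the following.
\begin{itemize}
\item Write the initial configuration into the block of $\Start$, and border symbols at offsets $0$ and $N-1$ of every block.
\item Copy each symbol along $h_{e,n}$ to a second track, tagged with $e$. Derive each new inner symbol from three adjacent entries of that track.
\item Pass the machine state forward along $s$. Mark the last element of a block if the state is accepting, or is existential and an $h_0$- or $h_1$-successor is marked, or is universal and both an $h_0$- and an $h_1$-successor are marked.
\item Pass marks backward along $s$, and derive $\bot$ for a marked instance of $\Start$.
\end{itemize}
Let $\T=\T'\cup\{\Start\sqsubseteq\exists E.\Start\}$ for a fresh role $E$.

If the machine accepts, $\Start$ is empty in every model of $\T'$. Then \T is equivalent to $\T'$, which is FM by Lemma~\ref{lem:counter}. If the machine rejects, take an infinite $E$-path and attach to each element a block tree labeled with the computation. This is a model of \pair{\T}{\{\Start(a)\}} without an $E$-cycle. Every finite model has an $E$-cycle, so none is universal. \qed
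\end{proof}

\subsection{Hardness with Nominals}

\begin{theorem}
\label{thm:sroiq}
Deciding whether a \hsroiq TBox is FM is \coNTwoExp-complete.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:tbox}. Fix a language in \textsc{N2ExpTime}. From an input we can compute, in polynomial time, a polynomially bounded $n$ and a deterministic one-tape machine with the following properties. On every tape $\triangleright u$ with $u\in\{0,1\}^{L-1}$, the machine halts in fewer than $L/2$ steps, and it neither erases nor crosses the end marker $\triangleright$. It accepts some $u$ if and only if the input is in the language. We construct a TBox \T that is FM if and only if no $u$ is accepted.

\smallskip\noindent\emph{The TBox.}
Extend \Gn by making $s,h_0,h_1$ and their inverses functional; these roles are simple. Add a nominal that contains every element of offset $N-1$ with $v_0=c_0=v_1=c_1=1$. In any model, consider two blocks generated from an instance of $\Start$ that have the same coordinates. The same word of roles leads from both to the nominal, so they coincide. The blocks thus form an $L\times L$ grid, whose rows run along $h_0$.

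Add roles $g_0,g_1\sqsubseteq h_0$ and Horn axioms that simulate the machine, with one tape symbol for each block, spread along $s$ in both directions. The block of $\Start$ holds $\triangleright$ and the initial state. A block entered by a $g_i$-edge holds $i$. The symbol of block $(x,y+1)$ is derived from those of $(x-1,y)$, $(x,y)$ and $(x+1,y)$, where the first is omitted if $(x,y)$ holds the end marker. The rejecting state implies $\bot$. If row $0$ holds $\triangleright u$, then row $y$ of the computation is derived in columns $0,\dots,L-1-y$. These include the head for all $y<L/2$.

Finally, for fresh $R,V,E,G$, add
\begin{gather*}
s\circ R\sqsubseteq R,\qquad g_0\circ R\sqsubseteq R,\qquad g_1\circ R\sqsubseteq R,\\
V\sqsubseteq R,\qquad V\circ E\sqsubseteq V,\qquad \Start\sqsubseteq\forall R.G,
\end{gather*}
and require every element with a $V$-successor to have offset $N-1$ and $v_0=c_0=1$. The role inclusions are regular. Call this TBox $\T'$, and let $\T=\T'\cup\{G\sqsubseteq\exists E.\top\}$.

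\smallskip\noindent\emph{If some $u$ is accepted.}
Let \A spell out row $0$ as a path of $s$-edges and $g_i$-edges according to $u$. Assert $\Start$ for its first element, and a $V$-edge from its last element to a fresh individual $b$. In every model, all elements reachable from $b$ along $E$ are in $G$. So every finite model has an $E$-cycle. On the other hand, take the grid with the derived part of the computation on $u$, add an infinite $E$-path of instances of $G$ from $b$, and close under the role inclusions. This is a model without an $E$-cycle. So \T is not FM.

\smallskip\noindent\emph{If no $u$ is accepted.}
Let \pair{\T}{\A} be satisfiable. By Lemma~\ref{lem:counter}, \pair{\T'}{\A} has a finite universal model \M.

We claim that \M has no path of $s$-, $g_0$- and $g_1$-edges from an instance of $\Start$ to an element with a $V$-successor. By (G1) and functionality, such a path follows row $0$ of the grid. It must reach the last element of that row, because the attributes of all earlier elements exclude a $V$-successor. So every $h_0$-edge of the row is a $g_0$- or a $g_1$-edge, and the row holds $\triangleright u$ for at least one $u$. The computation on $u$ rejects and derives $\bot$, a contradiction.

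Now give every instance of $G$ in \M a fresh $E$-successor, and close under the role inclusions. All new role facts are $E$-, $V$- or $R$-edges into fresh elements. The source of a new $V$-edge already had a $V$-successor. A new $R$-edge comes from a path labeled in $\{s,g_0,g_1\}^*VE^+$, so by the claim its source is not in $\Start$. Hence no fresh element has to be in $G$, and the result is a finite model of \pair{\T}{\A}. It is universal, because a homomorphism from \M into a model of \pair{\T}{\A} extends to the fresh elements. \qed
\end{proof}

\section{Conclusions and Future Work}
\label{sec:conclusions}

For \hsriq and \hsroiq as defined in Section~\ref{sec:prelim}, the largest class that an acyclicity notion could recognize is decidable, and we have determined its complexity. A single algorithm, polynomial in the data, materializes every satisfiable ontology that has a finite materialization.

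We have not implemented the procedures. An implementation need not unfold to the worst-case depth $d$. It can increase the depth until no named element is deleted, since by the proof of Theorem~\ref{thm:ontology} any such result is a universal model. We leave open the extension to Self and role disjointness, and the variants in which ABoxes or queries may use only part of the signature. Lemma~\ref{lem:sparse} relies on unrestricted ABoxes, and Lemma~\ref{lem:char} on unrestricted queries.

\end{document}
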